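# STOCHASTIC SEARCHING ON THE LINE: THE OPTIMAL N-STATE AUTOMATON AND THE PRICE OF SPEED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning mechanism seeks an unknown point of [0,1]. At each step it is told whether its guess is too small or too large, and each answer is independently correct with probability p, where 1/2 < p < 1. We study all time-invariant, possibly randomized automata with N states in which the state determines the guess. For every N and p, the least possible worst-case steady-state mean absolute error is exactly

1 / (2 + 2(N−1)(2p−1)).

It is attained by Oommen's nearest-neighbour walk, with its two ends modified according to p. We then determine what speed costs. Fix p, and let T lie between suitable constant multiples of log N and N. Requiring the automaton to approach the target from any state in T expected steps raises the optimal error by a factor 1 + Θ((log T)/T). Finally, we consider one-variable convex minimization from noisy slopes, with curvature guaranteed only near the minimum. The unmodified walk is asymptotically minimax in mean square, as N grows and then that neighbourhood shrinks.

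## I. INTRODUCTION

Imagine a robot looking for a point on a line, guided by an Environment which says only "go left" or "go right", and which is sometimes wrong. This is the Stochastic Point Location Problem, introduced by Oommen [13] as a stochastic relative of the search problems of [1]. His solution places the robot on a uniform grid and moves it one place in the advised direction. The scheme stores only its position, needs no clock, and recovers by itself if the target is moved. Its steady-state error tends to zero as the grid is refined.

Two questions remain. Economy of memory is one of the reasons given in [13] for discretizing, but it is not shown there that the walk uses its memory well. That paper also closes by asking whether jumps of unequal sizes would give much faster schemes. Later work has proposed hierarchical walks [14] and schemes based on weak estimation [11]. To judge such proposals, one needs to know the best accuracy that a given memory allows, and how much of it must be surrendered for speed.

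The theory of noisy binary search [4,6,8] counts queries and does not answer these questions. The closest results concern finite memory with passive observations. Hellman and Cover [9] found the exact optimal error for deciding between two hypotheses. Leighton and Rivest [10] found the optimal order of the error for estimating the bias of a coin, and Berg, Ordentlich and Shayevitz [2] attained that order deterministically; see also the survey [3]. In our problem there is a continuum of targets, and the automaton chooses its own observations. To our knowledge, its exact optimum has not been determined before.

In this paper we answer both questions for the worst-case mean absolute error. Section II finds the optimal automaton for every number of states. No hierarchy, step-size rule or auxiliary counter improves on the nearest-neighbour walk, once the states it uses are counted. Section III shows that unequal jumps can shorten the search from linear to logarithmic time, and determines the unavoidable loss of accuracy up to a constant factor. Section IV treats an environment arising in optimization, whose advice becomes less reliable near the optimum.

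From [10] we borrow the use of the Markov chain tree theorem. The main new step is to iterate the map which sends a target to the automaton's mean guess. Along an orbit of this map, the states passed in one move limit the length of the next move. Adding up these limits gives the exact bound. The slack in the same sum bounds the number of states that can be diverted to fast travel.

## II. THE OPTIMAL N-STATE AUTOMATON

Fix p in (1/2,1), and put

q = 1−p, θ = p−q, r = p/q, ρ = ln r.

Then θ = tanh(ρ/2) and 1 − 1/r = 2θ/(1+θ).

An *automaton* has states 1,…,N, with positions x_1 ≤ … ≤ x_N in [0,1]. Here N counts states, rather than grid intervals as in [13]. In state i the automaton offers the guess x_i. If x_i is less than the target λ, the Environment answers "increase" with probability p and "decrease" with probability q. If x_i > λ, these probabilities are exchanged. Errors are independent. The next state is drawn from a fixed distribution depending only on the current state and the answer.

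Several states may share a position, and arbitrary jumps are allowed. To avoid a convention for ties, targets range over the points of (0,1) which are not positions.

Let X(n) be the guess at time n. The *error* of the automaton is the supremum, over targets and initial states, of

lim_{n→∞} (1/n) Σ_{t<n} E|X(t) − λ|.

We shall prove that its least possible value is

**ε_N = 1 / (2 + 2(N−1)θ).**  (1)

For N = 1, the optimal scheme takes x_1 = 1/2. For N ≥ 2, it takes

x_1 = θε_N,  x_i = (1 + 2(i−1)θ)ε_N for 1 < i < N,  x_N = 1 − θε_N.  (2)

From an interior state it moves to the neighbouring state in the advised direction. From an end state, when advised to move inward, it does so with probability 1 − 1/r. Otherwise it stays where it is.

**Theorem I**

The scheme just described has error ε_N.

**Proof:**

The case N = 1 is immediate. Let N ≥ 2, write ε = ε_N, and suppose first that x_k < λ < x_{k+1}.

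Detailed balance gives state j the stationary weight r^{−(k−j)} if j ≤ k, and r^{−(j−k−1)} if j > k, except that the weights of states 1 and N are divided by 1 − 1/r. Each end state thus carries the whole remaining tail of a geometric series.

Consequently the guess is on each side of λ with probability 1/2. For l ≠ k, the gap (x_l, x_{l+1}) separates the guess from λ with probability r^{−|k−l|}/2. Writing g_l = x_{l+1} − x_l, we get

E|X − λ| = (1/2) Σ_l g_l r^{−|k−l|}.  (3)

If N = 2, the only gap has length 2ε, and (3) equals ε. If N ≥ 3, the interior gaps have length 2θε, and each end gap has length

(1+θ)ε = 2θε Σ_{j≥0} r^{−j}.

Hence (3) equals θε Σ_{j∈Z} r^{−|j|} = θε(r+1)/(r−1) = ε.

Now let λ < x_1. Compared with the case k = 1, the odds of state 1 are multiplied by r. Its probability becomes p, and every other probability is multiplied by 2q. The mean error is therefore

x_1 − λ + 2qε ≤ (θ + 2q)ε = ε.

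The case λ > x_N is symmetric. ∎

For the converse we use the Markov chain tree theorem [10]. It states that the stationary law of a finite irreducible chain is π(j) = w(j)/W. Here w(j) is the sum, over spanning trees directed toward j, of the product of the transition probabilities on the edges, and W = Σ_j w(j).

Each such product contains exactly one entry from every row other than row j. This gives the following familiar consequence; compare [12].

**Lemma 1**

Suppose two irreducible transition matrices differ only in n rows, and corresponding entries are within a factor r of each other. Then their weights w(j) are within a factor r^n of each other. If row j is among those n rows, they are within a factor r^{n−1}.

**Theorem II**

Every automaton with at most N states has error at least ε_N.

**Proof:**

Let ε be the error. Both answers always have positive probability, so the closed communicating classes do not depend on λ. Since ε_N decreases with N, we may restrict attention to one closed class and let N be its size. If all its positions coincide, then ε ≥ 1/2 and we are done. So assume x_1 < x_N.

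Let π_λ be the stationary law, and let m(λ) be the mean guess under it. Both are constant between consecutive positions, and x_1 < m(λ) < x_N. We write z+ and z− for one-sided limits. Under either π_{z+} or π_{z−}, we have E|X − z| ≤ ε.

For a reference point c in (x_1, x_N), put u = E(X−c)^+ and v = E(c−X)^+. Both are positive, and

EX − c = (u+v) tanh L,  where L = (1/2) ln(u/v).  (4)

The normalizing constant W cancels in u/v. By Lemma 1, moving the target past n states changes L by at most nρ.

*Step 1: two local inequalities.* Suppose c = m(z+) > z, and let n states lie in (z,c]. With reference point c, we have L = 0 under π_{z+}. Under π_{c+}, therefore, L ≤ nρ, while u+v ≤ ε. By (4),

m(c+) − c ≤ ε tanh(nρ).  (5)

If no state lies in [0,z], then every state contributing to v is among the n states passed. The second part of Lemma 1 then improves (5) to

m(c+) − c ≤ ε tanh((n − 1/2)ρ).  (6)

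Call z an *up-crossing* if m(z−) < z < m(z+). Suppose n states lie at such a point. Applying (4) on both sides, with reference point z, gives

m(z+) − m(z−) = e_+ tanh α + e_− tanh β,  (7)

where e_± ≤ ε are the two mean errors, α and β are positive, and α + β ≤ nρ. By concavity,

m(z+) − m(z−) ≤ 2ε tanh(nρ/2).  (8)

Put τ = tanh ρ = 2θ/(1+θ²), so that τ < 2θ. By concavity and subadditivity of tanh on [0,∞):

- the right side of (5) is at most nτε;
- the right side of (6) is at most (θ + (n−1)τ)ε;
- the right side of (8) is 2θε if n = 1, and is at most nτε if n ≥ 2.

*Step 2: iterating the mean.* The function m(λ) − λ is piecewise affine with slope −1. It is positive near 0 and negative near 1. Cut (0,1) at its changes of sign, into alternately positive and negative intervals.

Each positive interval begins at 0 or at an up-crossing. Each negative interval ends at 1 or at an up-crossing.

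Let (z,y) be a positive interval. Then m(c+) > c for every c in [z,y). Put c_0 = z, and define c_{l+1} = m(c_l+) as long as c_l < y. The sequence increases strictly, and m takes finitely many values. So there is a first index I with c_I ≥ y.

For 1 ≤ l < I, inequality (5) bounds c_{l+1} − c_l by τε times the number of states in (c_{l−1}, c_l]. These intervals are disjoint and lie inside (z,y). Hence

y − z ≤ (m(z+) − z) + τε · #{states in (z,y)}.  (9)

By reflection, each negative interval (y,z) satisfies

z − y ≤ (z − m(z−)) + τε · #{states in (y,z)}.  (10)

*Step 3: the ends.* Consider the first interval (0,y). We have m(0+) ≤ ε. We also have x_1 < y, since m > x_1 everywhere.

If x_1 = 0 or I = 1, state 1 was never counted in Step 2. Otherwise 0 < x_1 < c_1, and we may use (6) in place of (5) for l = 1. In every case,

y ≤ ε + θε + τε · #{states other than 1 in [0,y)}.  (11)

The last interval satisfies the reflected bound, with state N in place of state 1.

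*Step 4: summation.* For 1 < i < N, put

χ_i = m(x_i+) − m(x_i−)

if i is the only state at an up-crossing, and put χ_i = τε otherwise. Always χ_i ≤ 2θε.

Add the bounds for all the intervals. At each up-crossing z, the first terms on the right of (9) and (10) combine into m(z+) − m(z−). Using (8) where several states share z, we obtain

1 ≤ 2ε + 2θε + Σ_{1<i<N} χ_i.

Equivalently,

**Σ_{1<i<N} (2θε − χ_i) ≤ ε/ε_N − 1.**  (12)

The left side is nonnegative, so ε ≥ ε_N. ∎

We add four remarks.

(i) *Equal interior spacing is forced.* If ε = ε_N, every χ_i equals 2θε. Equality in (8) gives m(x_i±) = x_i ± θε. Thus consecutive interior positions are exactly 2θε apart.

(ii) *The original walk is nearly optimal for all p at once.* On the uniform grid with spacing h = 1/(N−1), one step changes (X−λ)² in expectation by at most h² − 2θh|X−λ|. In the steady state the expected change is zero. The error is therefore at most

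h/(2θ) = ε_N (1 + 1/((N−1)θ)).

This scheme is deterministic and does not use the value of p.

(iii) *A separate read-out is worth at most one state.* Suppose each state may report an estimate in [0,1] different from the point it queries. Steps 1 and 2, apart from (6), remain valid with X denoting the estimate. They give 1 ≤ 2ε + 2Nθε, that is, ε ≥ ε_{N+1}.

(iv) *A privileged initial state does not help.* Let the automaton return to that state with a small probability at each step. Theorem II applies to the resulting irreducible chain on the reachable states. As this probability tends to zero, its stationary laws tend to the original long-run laws. The convergence is uniform in λ, since only finitely many transition matrices occur.

### II.1 Example

Let N = 3 and p = 3/4. Then ε_3 = 1/4, and the positions are 1/8, 1/2 and 7/8. An end state follows inward advice with probability 2/3.

For 1/8 < λ < 1/2, the stationary law is (1/2, 1/3, 1/6), and the mean error is 1/4 throughout. For λ < 1/8, the law is (3/4, 1/6, 1/12), and the mean error is 1/4 − λ. By Theorem II, no three-state automaton has a smaller worst-case error.

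## III. UNEQUAL JUMPS AND THE PRICE OF SPEED

With a budget of N states, define the *settling time* of an automaton as the supremum, over targets and initial states, of the expected first time at which

|X(n) − λ| ≤ 2ε_N.

Since the initial state is arbitrary, this also measures the response to a sudden move of the target. In this section c and C denote positive constants which depend only on p and may change from line to line.

The scheme of Theorem I has settling time at most CN, because it drifts toward the target. For large N, no automaton has settling time below c log N. Indeed, once its internal random choices are fixed, at most 2^{n+1} positions can occur in the first n steps. These are within 2ε_N of a set of targets of measure at most 2^{n+3}ε_N.

Let ε_N(T) be the infimum of the errors of automata with at most N states and settling time at most T.

**Theorem III**

For each p in (1/2,1) there are constants c and C such that, for all sufficiently large N and all T with C log N ≤ T ≤ cN,

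**c (log T)/T ≤ ε_N(T)/ε_N − 1 ≤ C (log T)/T.**

We begin with the lower bound. Consider an automaton with error ε and settling time at most T. We may assume ε ≤ 2ε_N. Restrict it to a closed class, with N′ ≤ N states, and keep the notation of Theorem II.

For a small constant η > 0, call state i *regular* if 3 ≤ i ≤ N′−2 and

χ_j ≥ (2θ − η)ε for j = i−1, i, i+1.

By (12), and since ε_{N′} ≥ ε_N, the number K of irregular states satisfies

K ≤ 4 + 3(ε/ε_N − 1)/(ηε).  (13)

We first show that a regular state is occupied a constant fraction of the time when the target is beside it.

**Lemma 2**

If η is small enough in terms of p, every regular state i satisfies π_{x_i+}(i) ≥ (1 − 1/r)/4.

**Proof:**

Take η < 2θ − τ. Then each of i−1, i and i+1 is alone at an up-crossing. Below, o(1) tends to zero with η, uniformly over all automata.

Consider the right side of (7) on the compact set 0 ≤ e_±/ε ≤ 1, α,β ≥ 0, α+β ≤ ρ. It attains its maximum 2θε only at e_± = ε and α = β = ρ/2. So at each of the three positions, with that position as reference point,

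(u_+, v_+) = (p + o(1), q + o(1))ε,  (u_−, v_−) = (q + o(1), p + o(1))ε.  (14)

Since m is constant on each gap, both gaps adjacent to x_i have length (2θ + o(1))ε.

Write π_± = π_{x_i±}. On the gap to the right of x_i, the mean error is affine in λ, with slope 2π_+(X ≤ x_i) − 1. It equals (1 + o(1))ε at both ends. Arguing in the same way on the left, we find

π_+(X ≤ x_i) = 1/2 + o(1),  π_−(X < x_i) = 1/2 + o(1).  (15)

Let κ = W_−/W_+ be the ratio of the normalizing constants. Lemma 1 gives

κ/r ≤ π_+(j)/π_−(j) ≤ κr for every j.

Thus u_+ ≤ κr u_− and v_+ ≥ κv_−/r. With (14), these force κ = 1 + o(1). Therefore

Σ_{j<i} (π_+(j) − κπ_−(j)/r)(x_i − x_j) = v_+ − κv_−/r = o(1)ε.

Every term is nonnegative, and x_i − x_j ≥ θε for small η. It follows that

π_+(X < x_i) = κπ_−(X < x_i)/r + o(1) = 1/(2r) + o(1).

Subtracting this from the first relation in (15) gives π_+(i) = (1 − 1/r)/2 + o(1). ∎

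Fix such an η. Next we show that an interval with few irregular states cannot be crossed quickly, even with the help of states outside it.

**Lemma 3**

If an open interval J ⊂ [0,1] contains k irregular states, then |J| ≤ Cε(T + r^{5k}).

**Proof:**

Let G be the set of regular states in J. Watch the chain only when it visits G, and call each transition of this watched chain a *hop*.

For l in G, write π_l = π_{x_l+}, and let H_l be the transition matrix of the hops when the target is x_l+. The restriction of π_l to G is invariant for H_l. Put R = r^{2(k+1)}.

*Step 1: changing the target.* We claim that

H_l(i,j) ≤ R H_i(i,j) for all i, j, l in G.  (16)

The law of a hop from i depends only on row i and on the rows outside G. At most k+1 of these differ between the two targets.

Form an auxiliary chain from these rows. Redirect every transition into a state j of G to a new copy j′, which then returns to i. Discard the states which cannot be reached from i. The chain is now irreducible, and the probability that the hop ends at j is w(j′) divided by the total weight of the copies. By Lemma 1, the numerator and denominator each change by a factor of at most r^{k+1}. This proves (16).

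*Step 2: moments of a hop.* Invariance gives π_i(i)H_i(i,j) ≤ π_i(j). By Lemma 2,

Σ_j H_i(i,j)|x_j − x_i| ≤ ε/π_i(i) ≤ Cε.

Hence, by (16), a hop from any state of G under any H_l has mean length at most CRε.

The same invariance argument applies to a single step of the original chain. Changing the target changes a single row by at most a factor r. So a single step from a regular state has mean length at most Cε, whatever the target.

Let D denote the signed displacement in a hop. Under H_i, invariance of the mean of (X − x_i)² gives

Σ_{j∈G} π_i(j) E_j[D²] = −2 Σ_{j∈G} π_i(j)(x_j − x_i) E_j[D] ≤ CRε².

Keep only the term j = i on the left, and apply Lemma 2 and then (16). From any state of G, under any H_l, we obtain

E[D²] ≤ CR²ε².  (17)

*Step 3: progress in one hop.* Let Z consist of the two endpoints of J and the positions of its irregular states. Put s = 4R²ε, and define

F = {t in J : dist(t,Z) > 2s},  φ(x) = |F ∩ [0,x]|.

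We claim that a hop from any i in G, under any H_l, changes φ by at most Cε in expectation.

If dist(x_i,Z) ≤ s, then φ changes only when |D| > s. The expected change is at most E[D²]/s ≤ Cε.

If dist(x_i,Z) > s, every state within distance s of x_i belongs to G. A first step of length at most s therefore completes the hop, and such steps contribute at most Cε. A longer first step has probability at most Cε/s ≤ C/R². By (17) and the Cauchy–Schwarz inequality, hops beginning with such a step also contribute at most Cε. The claim follows.

*Step 4: crossing J.* Suppose F is nonempty, and let a and b be its infimum and supremum. Every point of [0,1] is within ε of some position. Choose states i and l within ε of a and b respectively. Start the automaton at i, with the target just to the right of x_l.

State i belongs to G, and φ(x_i) ≤ ε. Every state within 2ε_N of the target is within 4ε of b. It therefore belongs to G, and its value of φ is at least |F| − 4ε.

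The number of hops needed to reach such a state is at most the number of steps. Step 3 and optional stopping give

|F| − 5ε ≤ CεT.

This also holds if F is empty. Finally,

|J| ≤ |F| + 4s(k+2),  and  (k+2)R² ≤ Cr^{5k}.

The lemma follows. ∎

**Proof of Theorem III:**

*Lower bound.* Let C_1 be the constant in Lemma 3. Every open subinterval of [0,1] of length 2C_1εT has r^{5k} ≥ T. It therefore contains at least (ln T)/(5ρ) irregular states.

Since ε ≤ 2ε_N ≤ 1/(θN) and T ≤ cN, there are at least cN/T disjoint intervals of this length. Thus

K ≥ c(N/T) log T.

For large N this exceeds 8. Inequality (13), together with ε ≥ 1/(2N), now gives ε/ε_N − 1 ≥ c(log T)/T.

*Upper bound: the scheme.* We combine local walks with the backtracking tree search of [6]. Tree walks were also used for point location in [14].

Divide [0,1] into 2^d equal blocks, which form the leaves of a complete binary tree. Divide each block into B cells of length h = 1/(2^d B).

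The block [a, a+Bh] has states indexed by j = −g,…,B+g. The position of state j is a + jh, clipped to the block. Thus g extra states lie at each end. The automaton enters the block at j = 0, and changes j by one in the advised direction. A step beyond either end takes it to the parent node.

At an internal node, the automaton queries the two endpoints and the midpoint of the node's interval. It repeats each query a constant odd number of times, so that all three majorities are correct with probability at least 15/16. If the majorities put the target outside the interval, it moves to the parent, or stays put if it is at the root. Otherwise it moves to the indicated child. This takes at most C_0 states per node, where C_0 depends only on p.

For a small constant c_0, choose d with N/(c_0T) ≤ 2^d < 2N/(c_0T), and put

n = ⌊N/2^d⌋,  g = ⌈3 log_r n⌉,  B = n − 2g − 1 − C_0.

There are at most N states, n is of order T, and

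h = (1 + O((log T)/T))/N.  (18)

*Upper bound: settling time.* Call one execution of a node's procedure, or one stay in a wrong block, a *round*. A round at an internal node takes O(1) steps. A round in a wrong block takes O(n) expected steps, because the drift has the same direction throughout that block.

Let D_t be the tree distance to the correct block after t rounds. Until that block is reached, each round decreases D_t by one with probability at least 15/16, and otherwise increases it by at most one. The expected number of rounds is therefore O(d).

We must also count the rounds in wrong blocks. Give a node of height H the potential 1 − 2^{−H} if its interval contains λ, and 1 + 2^{−H} otherwise. A correct move lowers this potential by at least 2^{−H−1}, and any move raises it by at most 3·2^{−H}. Its expected decrease is thus at least 2^{−H}/4. Since the potential lies in [0,2], the expected number of rounds at height zero is at most 8.

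The correct block is therefore reached in O(n+d) expected steps. Inside it, the walk drifts toward λ. Within O(n) expected steps it either leaves the block or comes within h of λ, and the latter happens first with probability at least 1 − 1/r. For large N we have h ≤ 2ε_N, because θ < 1.

The settling time is consequently O(n+d). This is at most T if c_0 is small and T ≥ C log N.

*Upper bound: error.* Let f be the steady-state probability per step of leaving the correct block. Along the extra states at either end, the net stationary flow is outward. So their stationary probabilities decrease outward by at least a factor r per state. Hence

f ≤ 2r^{−g} ≤ 2n^{−3}.

An excursion from the correct block starts with D_0 = 1. During round t, the guess is within 2^{D_t}Bh of λ. Each round multiplies the conditional expectation of 2^{D_t} by at most 19/32, and lasts O(n) expected steps. The expected total error of an excursion is therefore O(n²h). Excursions thus contribute O(fn²h) = O(h/n) to the steady-state error.

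For the correct block, put j* = (λ−a)/h. Assign the value (j−j*)² to its state j, and the value (j*)² to all states outside it. Steps from outside do not change this value. A step from j changes it in expectation by at most

1 − 2θ|j−j*| + B² P(the step leaves the block).

The expected change is zero in the steady state. Since clipping can only reduce the distance to λ, the correct block contributes at most h(1 + B²f)/(2θ) to the error.

The total error is at most (h/(2θ))(1 + O(1/n)). By (1) and (18), this is ε_N(1 + O((log T)/T)). ∎

In particular, for T = C log N with C large enough, the least relative loss of accuracy has order (log log N)/(log N).

## IV. POINT LOCATION AND OPTIMIZATION

When the advice comes from a noisy slope, its reliability fades near the optimum. We show that the walk remains asymptotically optimal in this situation.

Let f be a differentiable convex function on [0,1], with |f′| ≤ 1 and f′(λ) = 0. At the guess x, the Environment now answers "increase" with probability (1 − f′(x))/2. Such answers arise by randomly rounding an unbiased slope estimate with values in [−1,1]. If f′ = 2F − 1 for a continuous distribution function F, the walk is the up-and-down method for finding a median [5].

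Fix a > 0 and a small Δ > 0. Suppose we know only that

|f′(x)| ≥ a·min(|x−λ|, Δ).  (19)

Let M_N(a,Δ) be the infimum, over N-state automata, of the worst-case steady-state mean square error for such functions.

**Theorem IV**

For each a > 0 and all sufficiently small Δ,

(1 − C√Δ)/(2a) ≤ liminf_{N→∞} N·M_N(a,Δ) ≤ limsup_{N→∞} N·M_N(a,Δ) ≤ 1/(2a),

where C depends only on a. The upper bound is achieved by the unmodified walk of [13].

**Proof:**

For the walk with spacing h = 1/(N−1), the argument of remark (ii) gives

E[ |X−λ| |f′(X)| ] ≤ h/2.

By (19), guesses within Δ of λ contribute at most h/(2a) to the mean square error. Beyond distance Δ/2, detailed balance makes the stationary probabilities decrease by a factor of at least (1 + aΔ/2)/(1 − aΔ/2) per state. Guesses beyond distance Δ therefore contribute an amount exponentially small in N, uniformly in f. This proves the upper bound.

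For the lower bound, assume aΔ ≤ 1/4. Choose a smooth odd function ψ which equals at on [0,Δ], is concave and nondecreasing on [0,∞), and is constant on [2Δ,∞). Then

|ψ| ≤ 2aΔ,  ∫|ψ″| = 2a,  ∫ψ′ ≤ 4aΔ,  ∫(ψ′)² ≤ 4a²Δ.

The functions with f′(x) = ψ(x−λ) satisfy (19). Put γ = 1/(1 − 2aΔ), and restrict the automaton to a closed class.

Expand each tree weight w(j) as a sum of terms

w_ω(λ) = b_ω Π_{i≠j} (1 ± ψ(x_i−λ)),

where b_ω > 0 does not depend on λ. The stationary state is a function of a random index ω with law w_ω/W. The Fisher information of this index satisfies

I(λ) = −E[(ln w_ω)″] + (ln W)″ ≤ Σ_i (γ|ψ″| + γ²(ψ′)²)(x_i−λ) + (ln W)″.

Moreover,

|(ln W)′| ≤ γ Σ_i ψ′(x_i−λ).

Choose a smooth prior density ν on [0,1] which vanishes at both ends, has finite information I_ν = ∫(ν′)²/ν, and satisfies ν ≤ 1 + C√Δ and |ν′| ≤ C/√Δ. Integrating the term (ln W)″ by parts gives

∫ Iν ≤ (1 + C√Δ)N(2aγ + 4a²Δγ²) + (C/√Δ)·4aΔγN = 2aN(1 + O(√Δ)).

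The van Trees inequality [7] states that, for a smooth family and such a prior, every estimator has prior-averaged mean square error at least 1/(∫Iν + I_ν). Since I_ν does not depend on N, the lower bound follows. ∎

## V. CONCLUSIONS

For independent symmetric errors, we have determined the exact minimax mean absolute error of N-state automata for stochastic point location. A nearest-neighbour walk attains it, and its equal interior spacing is forced. Unequal jumps do give much faster schemes, as anticipated in [13]. For fixed p, a settling time T in the range of Theorem III costs a relative loss of accuracy of order (log T)/T. The walk is also asymptotically optimal for the one-variable optimization problem of Section IV.

As in [9,10], memory is measured by the number of states, and the transition table is not counted. The exactly optimal scheme uses the value of p and randomizes at its two end states. For deterministic automata, remark (ii) determines the optimum within a factor 1 + 1/((N−1)θ), but its exact value remains open. So do the exact optimum for asymmetric errors and the leading constant in Theorem III.
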